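# Relaxed CLF–CBF Compatibility Around Smooth Bounded Obstacles: A Classification for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed compatibility asks that, on the boundary of the safe set, one feedback keep a Control Barrier Function (CBF) from decreasing and a Control Lyapunov Function (CLF) from increasing. It was introduced to cover bounded obstacles, around which strict compatibility is impossible. We determine when it can hold for a linear plant with $n\ge2$ states and unconstrained inputs, a global CLF that is smooth away from the origin, and a compact obstacle with smooth boundary. Controllability is necessary. For a controllable plant with one input, the CLF can never be quadratic. It can be convex, for some obstacle, if and only if $n\ge3$, and the CLF and the obstacle can both be convex if and only if $n$ is odd. For a controllable plant with two or more independent inputs, every CLF is relaxed compatible with some obstacle. In the single-input case we also show how to reweight a quadratic CLF $V$ to fit a prescribed obstacle, provided that the obstacle has a strongly convex strict CBF and misses the hyperplane $\mathcal L_gV=0$.

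## 1 Introduction

A CLF and a CBF are commonly combined in a quadratic program whose Lyapunov constraint carries a slack variable [2]. The slack can be dropped if the two functions are compatible. However, a bounded obstacle rules out strict compatibility [3], [4]. Wang, Margellos and Papachristodoulou [1] therefore proposed *relaxed compatibility*, which requires only $\dot b\ge0$ and $\dot V\le0$, and only on the boundary. They built a filter and a sum-of-squares design on this condition.

Both examples in [1] have as many inputs as states. Where the input matrix is invertible, the condition is met by stopping the state, which an underactuated plant cannot generally do. This raises the question studied here: *which CLFs are relaxed compatible with any bounded obstacle at all?*

Related work addresses neighbouring questions. The converse theorems of [4] produce compatible pairs when safe stabilization is possible, which excludes bounded obstacles. A pointwise test for a given pair with one input appears in [5]. Undesired equilibria of given filters are analysed in [6], [7], where [6] uses the word compatibility for the absence of stable ones. The Euler characteristic obstructs safe feedback in [8], [9], but those conditions involve no CLF. Convex Lyapunov functions restrict the closed loop in [10], which also treats the CLF as an output, without an obstacle. The zeros of the *barrier* govern safety filters in [11]. To our knowledge, the question above has not been considered.

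In this work we answer it for linear plants, by studying the zero dynamics of the *CLF*. Table 1 summarizes the result. In particular, for a single-input linear plant with $n\ge 2$ and a quadratic CLF, such as an LQR value function, the filter of [1] is infeasible somewhere on every smooth bounded obstacle.

**Table 1.** Smooth compact obstacles that are relaxed compatible with some CLF of the given class, for $n\ge2$ states and $m$ independent inputs. The last four rows assume controllability, and $\chi$ is the Euler characteristic.

| Plant | Quadratic CLF | Convex CLF | Any CLF |
|---|---|---|---|
| Not controllable | none | none | none |
| $m=1$, $n=2$ | none | none | some ellipsoids |
| $m=1$, $n$ odd | none | some ellipsoids | some ellipsoids |
| $m=1$, $n\ge4$ even | none | some, all with $\chi\le0$ | some ellipsoids |
| $m\ge2$ | some ellipsoids | some ellipsoids | some ellipsoids |

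The negative results cover all such obstacles. The positive results construct the obstacle, except for Theorem 6, where it is prescribed. They establish relaxed compatibility and make no claim about convergence of the filtered system.

Section 2 fixes the setting. Section 3 states the classification and proves the obstructions. Section 4 contains the constructions, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Smooth means $C^\infty$. The derivative of a function $h$ along a vector field $X$ is $\mathcal L_Xh$, and $D=d/dt$. A matrix $M$ is anti-Hurwitz if $-M$ is Hurwitz. The first coordinate vector is $\mathbf e_1$.

### 2.2 Control Barrier & Lyapunov Functions

Consider
$$\dot x=f(x)+gu=Ax+Bu,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
with $n\ge2$ and $\operatorname{rank}B=m$. The *rest points* form the subspace $\mathcal E=\{x:Ax\in\operatorname{Im}B\}$.

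**Definition 1.** A *CLF* is a positive definite, radially unbounded function $V\in C^1(\mathbb R^n)$, smooth away from $0$, for which some locally Lipschitz feedback gives $\dot V<0$ at every $x\ne0$.

Thus, away from the origin, $\nabla V\neq0$, and $\mathcal L_gV=0$ implies $\mathcal L_fV<0$.

**Definition 2.** An *obstacle* is a nonempty compact set $\mathcal O=\{b\le0\}$, where $b$ is smooth, $b(0)>0$, and $\nabla b\ne0$ on $\partial\mathcal O=\{b=0\}$.

**Definition 3** (Relaxed compatibility [1]). $V$ *admits* $\mathcal O$ if some locally Lipschitz feedback $u$ satisfies
$$\mathcal L_fb+\mathcal L_gb\,u\ge0,\qquad \mathcal L_fV+\mathcal L_gV\,u\le0\qquad\text{on }\partial\mathcal O. \tag{2}$$
It admits $\mathcal O$ *pointwise* if (2) has a solution $u$ at each point of $\partial\mathcal O$.

Both notions depend on $b$ only through $\mathcal O$. If $V$ admits $\mathcal O$ and $b$ is chosen constant far away, then $b$ satisfies the CBF inequality on $\{b\ge0\}$ with a linear gain. On $\partial\mathcal O$, the constraints of the filter in [1] reduce to (2) for every tuning.

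### 2.3 Normal Forms and Indices

A linear change of coordinates and a linear feedback transformation bring (1) to the form
$$\dot z=A_0z+Gy,\qquad \dot y=u,\qquad z\in\mathbb R^{n-m},\ y\in\mathbb R^m. \tag{3}$$
If $(A,B)$ is controllable, so is $(A_0,G)$. Given a quadratic CLF, completing the square lets us assume $V=\|z\|^2+\|y\|^2$, and then $A_0+A_0^\top\prec0$.

A controllable plant with $m=1$ can also be written as the chain
$$\dot x_1=x_2,\ \dots,\ \dot x_{n-1}=x_n,\qquad \dot x_n=u. \tag{4}$$
Here $\mathcal E=\mathbb R\mathbf e_1$, and $f=0$ on $\mathcal E$.

We use two classical facts.

- **(I1)** An asymptotically stable equilibrium of a locally Lipschitz vector field on $\mathbb R^n$ has index $(-1)^n$ [12, Sec. 52].
- **(I2)** Let $X$ be a smooth vector field without zeros on $\mathcal O$. The total index of the tangential component of $X$, over the part of $\partial\mathcal O$ where $X$ points into $\mathcal O$, equals $\chi(\mathcal O)$ [13].

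## 3 Obstructions to Relaxed Compatibility

### 3.1 Problem Statement and Motivating Example

**Example 1.** Take (4) with $n=2$ and $V=x_1^2+(x_1+x_2)^2$. Put $\xi=x_1-4$, $\eta=x_2-\xi$ and $b=\xi^2+\eta^2-2$. The feedback $u=2\eta$ gives $\dot b=4$ on $\partial\mathcal O$, so safety alone is easily enforced. At the boundary point $x=(5,2)$, however, (2) reads $2u\ge0$ and $48+14u\le0$, which is impossible.

One might try another quadratic CLF, or enlarge and reshape the obstacle. Our main result shows that all such attempts fail.

**Theorem 1.** *Consider system (1).*

1. *If $(A,B)$ is not controllable, no CLF admits an obstacle.*
2. *Let $(A,B)$ be controllable and $m=1$.*
   - *(a) No quadratic CLF admits an obstacle.*
   - *(b) Some convex CLF admits some obstacle if and only if $n\ge3$.*
   - *(c) Some convex CLF admits some convex obstacle if and only if $n$ is odd. In that case the CLF can be a polynomial and the obstacle an ellipsoid.*
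   - *(d) For every $n$, some CLF admits an ellipsoid.*
3. *If $(A,B)$ is controllable and $m\ge2$, every CLF admits some obstacle, and all quadratic CLFs in an open dense set admit an ellipsoid.*

*The negative statements hold even for pointwise admission.*

The negative statements follow from Proposition 1 and Theorems 2 and 3. The positive ones follow from Theorems 4–6.

**Proposition 1.** *If a CLF admits an obstacle pointwise, then $(A,B)$ is controllable.*

*Proof.* Otherwise the plant has an uncontrollable part $\dot w=A_uw$, and $A_u$ is Hurwitz because a CLF exists. Let $w^\top Sw$ be a strict Lyapunov function for it. Its maximum over $\mathcal O$ is positive, so it is attained at a boundary point where its gradient is a positive multiple of $\nabla b$. There $\dot b<0$ for every input. ∎

### 3.2 Quadratic CLFs

Define the *contact set*
$$\mathcal K=\{x\in\partial\mathcal O:\nabla V=\lambda\nabla b\text{ for some }\lambda>0\}.$$
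Since $\nabla V\ne0$ on $\mathcal O$, this set is compact and contains all maximizers of $V$ on $\mathcal O$. For $m=1$, define also
$$\mathcal U=\{x\in\partial\mathcal O:\mathcal L_gV\,\mathcal L_gb>0\},\qquad Z=f-\frac{\mathcal L_fV}{\mathcal L_gV}\,g,\qquad Y=f-\frac{\mathcal L_fb}{\mathcal L_gb}\,g.$$
The field $Z$ preserves $V$, and we call it the zero dynamics of $V$. The field $Y$ is tangent to $\partial\mathcal O$. On $\mathcal U$, for every input,
$$\mathcal L_Zb=-\frac{\mathcal L_gb}{\mathcal L_gV}\,\mathcal L_YV=\dot b-\frac{\mathcal L_gb}{\mathcal L_gV}\,\dot V. \tag{5}$$
This gives a non-strict version of the test in [5].

**Lemma 1.** *Let $m=1$.*

1. *If a CLF $V$ admits $\mathcal O$ pointwise, then $\mathcal K\subset\mathcal U$, and $\mathcal L_Zb\ge0\ge\mathcal L_YV$ on $\mathcal U$.*
2. *Let $V$ be any smooth function with $\mathcal L_gV>0$ near $\partial\mathcal O$. Suppose that $\mathcal L_Zb\ge0$ on $\mathcal U$, and that $\mathcal L_fb>0$ at the points of $\partial\mathcal O$ where $\mathcal L_gb=0$. Then a locally Lipschitz feedback satisfies (2).*

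*Proof.* (1) If $\mathcal L_gV=0$ at a point of $\mathcal K$, then $\mathcal L_gb=0$ and $\mathcal L_fb=\mathcal L_fV/\lambda<0$ there, contradicting (2). Hence $\mathcal K\subset\mathcal U$. The inequalities follow from (5).

(2) Where $\mathcal L_gb=0$ we have $\mathcal L_Zb=\mathcal L_fb>0$. So the closure of $\{x\in\partial\mathcal O:\mathcal L_Zb<0\}$ is a compact subset of $\{\mathcal L_gb<0\}$. Near $\partial\mathcal O$ take $u=-\mathcal L_fV/\mathcal L_gV+\Lambda\min\{0,\mathcal L_gb\}$, and extend it by a cutoff. On $\partial\mathcal O$ we get $\dot V\le0$, and $\dot b=\mathcal L_Zb+\Lambda\min\{0,\mathcal L_gb\}^2\ge0$ for large $\Lambda$. ∎

**Theorem 2.** *Let $m=1$. If a CLF $V$ admits $\mathcal O$ pointwise, then $\operatorname{div}Z\ge0$ at some maximizer of $V$ on $\mathcal O$. Consequently, $V$ is not quadratic.*

*Proof.* We use a Bendixson-type argument. Suppose that $\operatorname{div}Z<0$ at all maximizers. By compactness and Lemma 1, there is $c<\max_{\mathcal O}V$ such that $\mathcal L_gV\neq0$ and $\operatorname{div}Z<0$ on $\mathcal O\cap\{V\ge c\}$, and $\partial\mathcal O\cap\{V\ge c\}\subset\mathcal U$.

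Let $\psi$ be smooth, zero on $(-\infty,c]$ and positive elsewhere. The field $\psi(V)Z$, extended by zero, is smooth on $\mathcal O$. Since $\mathcal L_ZV=0$, the divergence theorem gives
$$0>\int_{\mathcal O}\psi(V)\operatorname{div}Z=\int_{\partial\mathcal O}\psi(V)\frac{\mathcal L_Zb}{\|\nabla b\|}\ge0,$$
a contradiction.

If $V$ is quadratic, use (3) with $V=\|z\|^2+y^2$. Wherever $y\ne0$,
$$Z=\Big(A_0z+Gy,\ -\frac{z^\top A_0z}{y}-z^\top G\Big),\qquad \operatorname{div}Z=\operatorname{tr}A_0+\frac{z^\top A_0z}{y^2}<0.\qquad ∎$$

**Remark 1.** The failure affects an open set of states. Let $m=1$, and suppose that at $\bar x\in\partial\mathcal O$ the barrier inequality is solvable but (2) is not. Then $\bar x\in\mathcal U$ and $\mathcal L_Zb(\bar x)<0$. Near $\bar x$, every input with $\dot V\le0$ gives $\dot x=Z-\mu\operatorname{sign}(\mathcal L_gV)g$ with $\mu\ge0$. Hence $\dot b\le-c(1+\|\dot x\|)$ for some $c>0$. From all safe states close to $\bar x$, keeping $V$ non-increasing therefore leads to the obstacle in finite time.

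### 3.3 Convex CLFs

A convex CLF satisfies $x^\top\nabla V\ge V>0$ for $x\neq 0$. We need this only at rest points.

**Theorem 3.** *Consider (4), and let a CLF $V$ admit $\mathcal O$ pointwise. Suppose that $x_1\partial_1V>0$ on $\mathcal E\cap\partial\mathcal O$, as holds when $V$ is convex or homogeneous. Then $n\ge3$ and*
$$(-1)^{n-1}\chi(\mathcal O)=\#(\mathcal K\cap\mathcal E). \tag{6}$$
*In particular, if $n$ is even, then $\chi(\mathcal O)\le0$, so $\mathcal O$ is not contractible.*

*Proof.* *Step 1: $x_1\partial_nV>0$ on $\mathcal E\setminus\{0\}$.* Let $u$ be the feedback in Definition 1. Since $f=0$ on $\mathcal E$, we have $u\,\partial_nV<0$ on $\mathcal E\setminus\{0\}$. The homotopy
$$\big(x_2,\dots,x_n,\ u(x_1,\tau x_2,\dots,\tau x_n)\big),\qquad \tau\in[0,1],$$
therefore has no zeros away from the origin. So the closed loop has index $(-1)^{n-1}d$, where $d$ is the degree of $t\mapsto u(t\mathbf e_1)$. By (I1), $d=-1$. Thus $t\,u(t\mathbf e_1)<0$ for $t\neq 0$, which proves the claim.

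*Step 2: the zeros of $Y$ in $\mathcal K$.* These are exactly the points of $\mathcal K\cap\mathcal E$. Near such a point, $\partial\mathcal O$ is a graph $x_n=h(x_1,\dots,x_{n-1})$, on which $Y=(x_2,\dots,x_{n-1},h)$. At the point itself, $\partial_ih=-\partial_iV/\partial_nV$. The Jacobian of $Y$ is thus a companion matrix with determinant $(-1)^{n-1}\partial_1V/\partial_nV$. By Step 1 and the hypothesis, each of these zeros is nondegenerate, with index $(-1)^{n-1}$. By compactness there are finitely many.

*Step 3: proof of (6).* Let $\nabla_TV$ be the tangential gradient of $V$ on $\partial\mathcal O$. Its zero set in $\mathcal U$ is $\mathcal K$. On $\mathcal U$, put $Y_\tau=(1-\tau)Y-\tau\nabla_TV$. Lemma 1 gives
$$\mathcal L_{Y_\tau}V\le-\tau\|\nabla_TV\|^2.$$
For $\tau\in(0,1]$, all zeros of $Y_\tau$ therefore lie in the compact set $\mathcal K$, so their total index does not depend on $\tau$. On $\mathcal K$ we have $Y_\tau=(1-\tau)Y$. For small $\tau$, the zeros are thus those of Step 2, with the same indices. For $\tau=1$, the total index is $\chi(\mathcal O)$, by (I2) applied to $-\nabla V$.

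*Step 4: $n\ne2$.* Let $n=2$. By Step 2, every zero of $Y$ in $\mathcal K$ is a hyperbolic sink on the curve $\partial\mathcal O$. The components of $\mathcal U$ are open arcs, because $\partial_2b$ vanishes somewhere on each component of $\partial\mathcal O$.

Let $\mathcal K^*\subset\mathcal U$ be the compact set of maximizers of $V$. Since $\mathcal L_YV\le0$, the backward $Y$-orbit of a point of $\mathcal K^*$ stays in $\mathcal K^*$. It lies in an arc, so it converges to a zero of $Y$. That zero is a sink, so the orbit is constant. Hence $\mathcal K^*$ is a finite set of sinks. But all nearby points of $\partial\mathcal O$ flow to these sinks with $V$ non-increasing, so they are maximizers too. This is a contradiction. ∎

## 4 CLF & CBF Design

### 4.1 Obstacles from Repelling Zero Dynamics

Let $x^*\ne0$ be a rest point and $\nu=\nabla V(x^*)^\top$. Then $\nu B\ne0$, since otherwise $\mathcal L_gV=\mathcal L_fV=0$ at $x^*$. We can therefore choose affine coordinates centred at $x^*$, with $\eta=\nu(x-x^*)$, and new inputs $(v,w)\in\mathbb R\times\mathbb R^{m-1}$, such that
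$$\dot\zeta=M\zeta+d\eta+Jw,\qquad\dot\eta=v. \tag{7}$$
The *zeros of $V$ at $x^*$* are the invariant zeros of $(A,B,\nu)$, that is, the uncontrollable eigenvalues of $(M,J)$. For (4), they are the roots of $\sum_i\nu_is^{i-1}$.

**Lemma 2.** *If all zeros of a CLF $V$ at a rest point $x^*\ne0$ have positive real part, then $V$ admits an ellipsoid.*

*Proof.* A linear feedback for $w$ makes $M$ anti-Hurwitz, and a change of $\zeta$ then gives $\zeta^\top M\zeta\ge\mu\|\zeta\|^2$ with $\mu>0$. Only the input $v$ remains. For small $r>0$, let
$$b=\frac{\|\zeta\|^2}{r^2}+\frac{(\eta+h)^2}{h^2}-1,\qquad h=r^{3/2}.$$
On $\partial\mathcal O$ we have $\mathcal L_gV=\partial_\eta V=1+O(r)>0$. The part where $\mathcal L_gb\ge0$ is $-h\le\eta\le0$, and there
$$|\eta|\le h\|\zeta\|^2/r^2\le\sqrt r\,\|\zeta\|.$$
On this part $\partial_\zeta V=O(\|\zeta\|)$, so the input that holds $V$ constant is $v=O(\|\zeta\|^2)$. Hence
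$$\tfrac12\mathcal L_Zb=\frac{\zeta^\top(M\zeta+d\eta)}{r^2}+\frac{(\eta+h)v}{h^2}\ge\big(\mu-O(\sqrt r)\big)\frac{\|\zeta\|^2}{r^2}.$$
For small $r$ this is nonnegative, and it is positive where $\mathcal L_gb=0$. Lemma 1(2) applies. ∎

The condition on the zeros is close to necessary.

**Proposition 2.** *Let a CLF $V$ admit $\mathcal O$, and let $x^*$ be a nondegenerate maximizer of $V$ on $\partial\mathcal O$. Then $x^*$ is a rest point, and no zero of $V$ at $x^*$ has negative real part.*

*Proof.* Let $X$ be the closed loop in Definition 3, and write $\nabla V(x^*)=\lambda\nabla b(x^*)$ with $\lambda>0$. The Hessian $H$ of $V-\lambda b$ at $x^*$ is negative definite on $T=\ker\nu$. By (2), $X(x^*)\in T$ and $\mathcal L_X(V-\lambda b)\le0$ on $\partial\mathcal O$.

Expand this inequality along curves $x(t)=x^*+t\zeta+O(t^2)$ in $\partial\mathcal O$. The first order gives $\zeta^\top HX(x^*)=0$ for all $\zeta\in T$, so $X(x^*)=0$. As $X$ is Lipschitz, $X(x(t))/t$ has a limit point as $t\downarrow0$, which lies in $T$ by (2). In the coordinates (7), it equals $M\zeta+Jw$ for some $w$, and the second order gives $\zeta^\top H(M\zeta+Jw)\le0$.

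Put $S=-(H|_T)^{-1}\succ0$. For a row vector $\ell$ with $\ell J=0$, the choice $\zeta=S\ell^\top$ yields $\ell MS\ell^\top\ge0$. Apply this to the real and imaginary parts of a left eigenvector for an uncontrollable eigenvalue $s$, and add. This gives $\operatorname{Re}s\ge0$. ∎

The next lemma handles repellers other than points.

**Lemma 3.** *Let $V$ be a CLF. Let $Z$ be the closed loop of a smooth feedback on an open set $\mathcal D\not\ni0$, with $\mathcal L_ZV=0$. Let $W$ be smooth on $\mathcal D$. Suppose that, for some $c,\varepsilon>0$, the set*
$$\{x\in\mathcal D:W\le2,\ |V-c|\le\varepsilon\}$$
*is compact, contains a point with $W<1$ and $V=c$, and satisfies $\mathcal L_ZW>0$ wherever $W\ge1$. Then $V$ admits an obstacle contained in $\mathcal D$.*

*Proof.* Take a smooth $\vartheta$ with $\vartheta=0$ on $(-\infty,1]$, $\vartheta'>0$ on $(1,\infty)$ and $\vartheta(2)=1$. Put
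$$b=\vartheta(W)+(V-c)^2/\varepsilon^2-1.$$
The set $\mathcal O=\{x\in\mathcal D:b\le0\}$ is nonempty and compact, and $\mathcal L_Zb=\vartheta'(W)\mathcal L_ZW\ge0$ on it. At a zero of $b$ with $W>1$, we have $\mathcal L_Zb>0$. At a zero with $W\le1$, we have $\nabla b=\pm2\nabla V/\varepsilon$. In both cases $\nabla b\ne0$. Cutoffs extend $b$, positively, and the feedback to $\mathbb R^n$. ∎

### 4.2 Two or More Inputs

**Theorem 4.** *Let $(A,B)$ be controllable and $m\ge2$. Every CLF admits some obstacle. All quadratic CLFs in an open dense set admit an ellipsoid.*

*Proof.* If $m=n$, the feedback giving $\dot x=0$ satisfies (2) for every obstacle. Let $m<n$ and use (3). We let $y$ circulate rapidly inside a level set of $V$, with a mean value that destabilizes $z$.

*Step 1: a loop.* Let $c>0$ be a regular value of $V(0,\cdot)$. The compact hypersurface $\{y:V(0,y)=c\}$ separates $0$ from infinity, so one of its components $\Sigma$ encloses $0$. Choose finitely many points of $\Sigma$ whose convex hull contains $0$ in its interior. Since $m\ge2$, a smooth embedded circle $\sigma:\mathbb R/\mathbb Z\to\Sigma$ passes through them.

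The normal bundle of $\sigma$ in $\Sigma$ is orientable, hence trivial. So there are functions $\theta(y)\in\mathbb R/\mathbb Z$ and $\xi(y)\in\mathbb R^{m-2}$ which, together with $z$ and $v=V-c$, are coordinates near $\{0\}\times\sigma$. Write $q=(z,\xi,v)$ and $y=\Psi(q,\theta)$, with $\Psi(0,\theta)=\sigma(\theta)$. Because $\dot y=u$, a smooth feedback can assign $\dot\theta$, $\dot\xi$ and $\dot v$ freely.

*Step 2: the mean of $y$.* Choose a gain $L$ and a Euclidean norm on $z$ such that $z^\top(A_0+GL)z\ge\mu\|z\|^2$, with $0<\mu\le1$. We claim that, for small $q$, there is a smooth $\rho(q,\theta)>0$ with
$$\int_0^1\rho\,d\theta=1,\qquad\int_0^1\rho\Psi\,d\theta=Lz. \tag{8}$$
The means of $\sigma$ under smooth positive densities form a convex set that is dense in the convex hull of $\sigma$. This set therefore contains $0$, say for the density $\rho_0$. Now take $\rho=\rho_0+a_0(q)+a_1(q)^\top\Psi$. Then (8) is a linear system for $(a_0,a_1)$, whose matrix is the Gram matrix of $1,\Psi_1,\dots,\Psi_m$. It is invertible because $\sigma$ lies in no hyperplane. The solution is smooth and vanishes at $q=0$, which proves the claim. Fix $\delta>0$ such that the above holds for $\|q\|\le4\delta$, and let $\mathcal D=\{\|q\|<4\delta\}$.

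*Step 3: averaging.* Assign $\dot\theta=\omega/\rho$, $\dot\xi=\xi$ and $\dot v=0$. As usual in averaging, set
$$\tilde z=z-\frac1\omega\,G\int_0^\theta\rho(q,\tau)\big(\Psi(q,\tau)-Lz\big)\,d\tau,$$
which is well defined by (8). Since $\dot q$ is bounded independently of $\omega$, we get $\dot{\tilde z}=(A_0+GL)\tilde z+O(1/\omega)$ uniformly on $\mathcal D$. Hence $W=(\|\tilde z\|^2+\|\xi\|^2)/\delta^2$ satisfies $\dot W\ge2\mu W-O(1/\omega)$. For large $\omega$, Lemma 3 applies with $\varepsilon=\delta$.

*Step 4: ellipsoids.* In Brunovský form, a covector $\nu$ lists the coefficients of $m$ polynomials, one for each chain. The zeros of $(A,B,\nu)$ are their common roots. As $m\ge2$, there are none for $\nu$ outside a proper algebraic set. Fix a rest point $x^*\ne0$. The symmetric matrices $P$ for which $x^\top Px$ is a CLF form an open set, and the linear map $P\mapsto Px^*$ is onto. So Lemma 2 applies on an open dense subset. ∎

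### 4.3 Convex CLFs with One Input

Consider (4) with $n\ge3$. We first prescribe a convex function near a repelling orbit of its zero dynamics, and then complete it to a CLF. The guiding idea comes from step responses: real unstable zeros force undershoot, whereas non-real ones need not [14].

For a polynomial $p$ of degree less than $n$, let $\ell_p$ be the linear functional with $\ell_p(x)=p(D)x_1$ along (4). Put
$$p(s)=(1-s/s_0)^j(1-s/\bar s_0)^j,\qquad s_0=R+\mathrm i/4,$$
where $2j=n-1$ for odd $n$, and $2j=n-4$ for even $n$. Fix $R>0$ so large that $\kappa:=\operatorname{Re}(1/p(\mathrm i))>1/2$. Define a function $F$ and a $2\pi$-periodic trajectory $\gamma$ of (4) as follows.

- For odd $n$, let $F=\ell_p$ and $\gamma\equiv\mathbf e_1$.
- For even $n$, let $\gamma_1(t)=\sin t$ and, for a small $a>0$,
$$F=\sqrt{x_1^2+x_2^2}+a^{-1}\ell_{(s^2+1)(s-a)p(s)}.$$

In both cases $F$ is convex and positively homogeneous. It equals $1$ on the image $\Gamma$ of $\gamma$, and it is smooth with $\mathcal L_gF>0$ near $\Gamma$.

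For a trajectory $e(t)$ of (4), let $v=\nabla F(\gamma)^\top e$. For odd $n$, we have $p(D)e_1=v$, and we set $\xi=(e_1,\dots,e_{n-1})$. For even $n$, put $r=e_1\sin t+e_2\cos t$ and $\eta=e_1+e_3$. Then
$$\dot r=\eta\cos t,\qquad (D-a)p(D)\eta=a(v-r),$$
and we set $\xi=(r,\eta,\dots,\eta^{(n-4)})$. In both cases we obtain a $2\pi$-periodic system
$$\dot\xi=M(t)\xi+\beta v. \tag{9}$$
It is controllable on every interval, because (4) is and $e\mapsto\xi$ is onto.

**Lemma 4.** *For small $a>0$, all Floquet multipliers of (9) are non-real and have modulus greater than one.*

*Proof.* For odd $n$, they are $\pm\mathrm ie^{2\pi R}$. For even $n$, setting $v=0$ and eliminating $r$ gives the Mathieu-type equation
$$Q(D)\eta+a\eta\cos t=0,\qquad Q(s)=s(s-a)p(s).$$
At $a=0$, it has the double multiplier $1$, and its other multipliers are $\pm\mathrm ie^{2\pi R}$. By continuity, only the two multipliers near $1$ need attention.

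Seek $\eta=e^{\mu t}(1+\varphi)$, with $\varphi$ periodic and of zero mean. At $\mu=a=0$, we have $Q(\mathrm ik)=-k^2p(\mathrm ik)\ne0$ for all integers $k\neq0$. Thus $Q(D+\mu)$ is boundedly invertible on functions of zero mean for small $(\mu,a)$. The zero-mean part of the equation then has the solution $\varphi=-aQ(D+\mu)^{-1}\cos t+O(a^2)$, analytic in $(\mu,a)$. The mean part becomes
$$Q(\mu)=\frac{a^2}4\Big(\frac1{Q(\mu+\mathrm i)}+\frac1{Q(\mu-\mathrm i)}\Big)+O(a^3).$$
With $\mu=a\lambda$, this reads $\lambda(\lambda-1)+\kappa/2=O(a)$, locally uniformly in $\lambda$. The simple roots $(1\pm\mathrm i\sqrt{2\kappa-1})/2$ persist for small $a$. They give two distinct non-real multipliers $e^{2\pi a\lambda}$ near $1$, both outside the unit circle. ∎

**Lemma 5.** *From every point of $\Gamma$ there is a trajectory $x:[0,T]\to\mathbb R^n$ of (4), with piecewise continuous input, such that $x(T)=0$, $(F\circ x)'(0)<0$, and $|F(x(t))|<1$ for $t>0$.*

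*Proof.* Start at $\gamma(t_0)$. We use a standard argument for controllability with inputs of one sign, cf. [15]. Let $\Phi$ be the monodromy matrix of (9) at $t_0$. Let $\mathcal R$ be the convex cone of states reached from $0$ in one period by smooth inputs $v\le0$ with compact support in the open period. Controllability gives $\mathcal R-\mathcal R=\mathbb R^{\dim\xi}$.

Each multiplier $\lambda$ is non-real, so $\operatorname{Re}\lambda^k<0$ for some $k\geq 1$. Then $(s^k-\lambda^k)(s^k-\bar\lambda^k)$ has nonnegative coefficients. The product of these polynomials over all multipliers annihilates $\Phi$ and has a positive constant term. Hence $-\mathcal R\subset\Phi\mathcal R+\dots+\Phi^{l-1}\mathcal R$ for some $l$. So compactly supported inputs $v\le0$ reach every state at time $t_1=t_0+2\pi l$.

Add such an input to $-(t-t_0)/(2\pi l)$, chosen so that the sum $v$ steers $\xi$ from $0$ to $(-1,0,\dots,0)$. Let $e$ be the corresponding trajectory of (4), with $e(t_0)=0$. Then
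$$F(\gamma+\delta e)=1+\delta v+O\big(\delta^2(t-t_0)^2\big).$$
For small $\delta>0$, this has negative derivative at $t_0$ and lies in $(0,1)$ on $(t_0,t_1]$.

Also $v(t_1)=-1$. For odd $n$, this gives $e(t_1)=-\mathbf e_1$. For even $n$, it gives $\eta=\dots=\eta^{(n-3)}=0$ at $t_1$, so $e(t_1)$ lies in the plane spanned by $\Gamma$. In both cases $\gamma+\delta e$ ends on $\varrho\Gamma$ for some $\varrho\in(0,1)$. Move along $\varrho\Gamma$ to $\varrho\gamma(t_0)$, and repeat the whole manoeuvre scaled by $\varrho$. After finitely many repetitions, the state is small enough to be steered to $0$ within $\{|F|<1\}$. ∎

**Lemma 6.** *There are convex, positive definite, positively homogeneous functions $N_k$, smooth away from $0$, such that each $N_k^2$ is a CLF and $N_k\to F$ in $C^1$ near $\Gamma$. For odd $n$, an even power of $N_k$ can be taken to be a sum of even powers of linear forms.*

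*Proof.* For odd $n$, replace $F$ by $|F|$ and $\Gamma$ by $\{\pm\mathbf e_1\}$, and make all choices below symmetric under $x\mapsto-x$.

*Step 1: a contractive convex body.* Take a trajectory $x$ from Lemma 5. By controllability, there is a matrix $E(t)$ whose columns are trajectories of (4), with $E(0)=I$ and $E(T)=0$. Then $\tilde x(t)=x(t)+E(t)(x'-x(0))$ steers $x'$ to $0$. For $x'$ in a small closed ball about $x(0)$ with $F(x')\le1$, and all small $\varepsilon>0$,
$$F(e^{\varepsilon t}\tilde x(t))\le1\qquad\text{on }[0,T].$$
Indeed, the left side decreases on a fixed initial interval, and it is uniformly below $1$ afterwards. The same bound holds for a small ball about $0$, with $x\equiv0$.

Cover $\Gamma\cup\{0\}$ by the interiors of finitely many such balls, and fix a common $\varepsilon$. Let $\mathcal C$ be the convex hull of the compact set of all resulting points $e^{\varepsilon t}\tilde x(t)$. Then $0\in\operatorname{Int}\mathcal C$ and $\mathcal C\subset\{F\le1\}$, and these two sets agree near $\Gamma$. So the gauge $N$ of $\mathcal C$ equals $F$ near $\Gamma$.

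Let $\ell\ne0$ be a covector with $\ell B=0$. If a generating point $\bar x=e^{\varepsilon t}\tilde x(t)$ maximizes $\ell$ on $\mathcal C$, then $\ell\bar x>0$, so $t<T$. Taking the right derivative in $t$ gives
$$\ell A\bar x\le-\varepsilon\,\ell\bar x<0. \tag{10}$$
Every maximizer is a convex combination of such points, so (10) holds for all maximizers.

*Step 2: smoothing.* There are convex, positively homogeneous functions $N_k$, smooth away from $0$, that converge to $N$ uniformly on the unit sphere [16, Sec. 3.4]. For symmetric $\mathcal C$, we instead approximate $N$ by $\max_i|\ell_ix|$, and then by $(\sum_i(\ell_ix)^{2d})^{1/2d}$. Gradients of convergent differentiable convex functions converge locally uniformly on open sets where the limit is differentiable [17, Thm. 25.7]. This gives the $C^1$ convergence near $\Gamma$.

For large $k$, we claim that $\mathcal L_gN_k=0$ implies $\mathcal L_fN_k<0$ on $\{N_k=1\}$. Otherwise, a subsequence of offending points and their gradients would converge to some $\bar x\in\partial\mathcal C$ and a subgradient $\ell$ of $N$ at $\bar x$, with $\ell B=0$ and $\ell A\bar x\ge0$. Such a point $\bar x$ maximizes $\ell$ on $\mathcal C$, contradicting (10).

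By compactness and homogeneity, $u=-\Lambda N_k\mathcal L_gN_k$ then gives $\dot N_k<0$ away from $0$ for large $\Lambda$. This feedback is homogeneous of degree one and smooth away from $0$, hence Lipschitz. ∎

**Theorem 5.** *Consider (4) with $n\ge3$. Some convex CLF admits an obstacle. If $n$ is odd, the CLF can be a sum of even powers of linear forms, and the obstacle an ellipsoid.*

*Proof.* *Case 1: $n$ is odd.* Let $V$ be the polynomial power of $N_k$ from Lemma 6. Its zeros at $\mathbf e_1$ tend to the roots of $p$ as $k\to\infty$. So Lemma 2 applies for large $k$.

*Case 2: $n$ is even.* Let $Z_F$ be the zero dynamics of $F$, of which $\gamma$ is a periodic orbit. Its variational equation within $\{F=1\}$ consists of the trajectories $e$ with $v=0$. On these, the kernel of $e\mapsto\xi$ is spanned by $\dot\gamma$. By Lemma 4, $\Gamma$ is therefore asymptotically stable for $-Z_F$ within $\{F=1\}$.

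The converse Lyapunov theorem [18] gives a smooth $W\ge0$ near $\Gamma$ in $\{F=1\}$, vanishing exactly on $\Gamma$, with $\mathcal L_{Z_F}W>0$ elsewhere. Scale $W$ so that $\{W\le3\}$ is a small compact neighbourhood of $\Gamma$, and extend it to be constant along rays. Since $Z_F$ is homogeneous of degree one, $\mathcal L_{Z_F}W>0$ wherever $W>0$.

Let $\mathcal D=\{W<3,\ 1/2<F<2\}$. On its closure, $N_k\to F$ in $C^1$, so the zero dynamics of $V=N_k^2$ converge uniformly to $Z_F$. For large $k$, Lemma 3 applies with $c=1$ and $\varepsilon=1/2$. ∎

### 4.4 A Prescribed Obstacle

If convexity of the CLF is given up, one scalar weight can remove the conflict.

**Theorem 6.** *Consider (3) with $m=1$, and an obstacle $\mathcal O=\{b\le0\}$ with $\nabla^2b\succ0$. Suppose that $\mathcal L_fb>0$ at the points of $\partial\mathcal O$ where $\mathcal L_gb=0$. Let $V_0=\|z\|^2+y^2$ be a CLF such that $y\ne0$ on $\mathcal O$. Then there is a smooth $w(z)\ge1$, equal to $1$ outside the projection of $\mathcal O$, such that*
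$$V=\|z\|^2+w(z)y^2$$
*is a CLF that admits $\mathcal O$. For the chain (4), a suitable $V_0$ exists whenever $x_1\ne0$ on $\mathcal O$.*

*Proof.* For any smooth $w\ge1$, the backstepping feedback $u=-(2z^\top G+(\dot w+1)y)/(2w)$ gives $\dot V=2z^\top A_0z-y^2$. So $V$ is a CLF.

We may assume $y>0$ on $\mathcal O$. Then $\mathcal U=\{x\in\partial\mathcal O:\partial_yb>0\}$ for every $w$. By convexity, $\mathcal U$ is a smooth graph over an open set of values of $z$. On $\mathcal U$, the input $u_Y=-\mathcal L_fb/\mathcal L_gb$ tends uniformly to $-\infty$ as $\mathcal L_gb\to0$. Hence there is $\delta>0$ such that
$$\mathcal L_YV_0=\mathcal L_fV_0+2y\,u_Y<0,\qquad \mathcal L_Y\mathcal L_gb=\mathcal L_f\mathcal L_gb+u_Y\,\partial_y^2b<0$$
on $\mathcal U\cap\{\mathcal L_gb\le2\delta\}$.

Let $\psi$ be a smooth nondecreasing function of $\mathcal L_gb$, equal to $0$ below $\delta$ and to $1$ above $2\delta$. Then $\mathcal L_Y\psi\le0$ on $\mathcal U$. With $c=\max_{\mathcal O}V_0$, put
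$$w=1+\psi\,(c-V_0)/y^2\qquad\text{on }\mathcal U.$$
Regard $w$ as a function of $z$, and extend it by $1$. On $\mathcal U$ we have $V=(1-\psi)V_0+\psi c$, so
$$\mathcal L_YV=(1-\psi)\mathcal L_YV_0+(c-V_0)\mathcal L_Y\psi\le0.$$
By (5) and Lemma 1(2), $V$ admits $\mathcal O$.

For the last claim, take $y=(D+\Lambda)^{n-1}x_1$. For large $\Lambda$, it has the sign of $x_1$ on $\mathcal O$. The dynamics on $\{y=0\}$ are Hurwitz, so a linear change of $(x_1,\dots,x_{n-1})$ gives $A_0+A_0^\top\prec0$. ∎

Such obstacles exist for every $n$. Choose $L$ with $A+BL$ anti-Hurwitz, and $P\succ0$ with $(A+BL)^\top P+P(A+BL)\succ0$. Then take $b=(x-\mathbf e_1)^\top P(x-\mathbf e_1)-r^2$ with $r$ small. This gives part 2(d) and completes the proof of Theorem 1.

## 5 Examples

### 5.1 Double Integrator

In Example 1, no convex or homogeneous CLF admits any obstacle, by Theorem 3. On the other hand, $x_1+x_2=4+2\xi+\eta\ge4-\sqrt{10}>0$ on the given ellipse. By Theorem 6, some CLF $x_1^2+w(x_1)(x_1+x_2)^2$ admits it. Theorem 3 also shows the cost: every CLF that admits this ellipse has $\partial_1V\le0$ at one of the rest points $(3,0)$ and $(5,0)$.

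### 5.2 An Additional Integrator

Append $\dot x_3=u_2$ to Example 1, and set
$$\tilde V=V+x_3^2,\qquad\tilde b=b+(\tilde V-100)^2.$$
On $\{\tilde b\le0\}$ we have $V<81$ and $\tilde V>98$, so $x_3\ne0$. There $(\xi,\eta,\tilde V)$ are local coordinates, so $\tilde b$ defines an obstacle. The inputs $u_1=2\eta$ and $u_2=-\dot V/(2x_3)$ give $\dot{\tilde V}=0$ and $\dot{\tilde b}=2(\xi^2+\eta^2)\ge0$. Thus a quadratic CLF and a quartic barrier are relaxed compatible. The new state absorbs the increase of $V$ that safety demands.

### 5.3 Planar Point Mass

Let $\ddot q=u$ in $\mathbb R^2$, with $V=\|q\|^2+\|q+\dot q\|^2$. At each rest point $(q^*,0)\neq 0$ we have $\nu=(4q^{*\top},2q^{*\top})$, so $-2$ is a zero of $V$. Theorem 4 provides an admitted obstacle. By Proposition 2, however, every maximizer of $V$ on the boundary of every admitted obstacle is degenerate. This is why the proof of Theorem 4 uses a loop instead of a rest point.

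## 6 Conclusion

We have classified the linear plants for which a quadratic, convex or general CLF can be relaxed compatible with a smooth compact obstacle. With one input, the zero dynamics of a quadratic CLF contract volume, which excludes every such obstacle. Convex CLFs are restricted by the parity of the state dimension. For controllable plants, a second independent input removes both obstructions. Obstacles with corners, bounded inputs, and the least polynomial degree in Theorem 5 remain open.
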